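# THE CONNECTEDNESS OF NONDOMINATED EXTREME POINTS AFTER DELETIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Yu and Zeleny proved that the nondominated extreme points of a linear multiobjective program with compact feasible set are connected. We study what remains when $k$ of these points are deleted.*

*Suppose there are $l\ge2$ objectives and no ties, that is, no two nondominated points have the same objective values. We describe the homotopy type of the union of the remaining nondominated faces. We find the exact maximum, for all $k$ and $l$, of its number of components and of each Betti number. For ties of dimension $t\ge 1$, with $l$ and $t$ fixed, the maximum number of components has order $k^{\lfloor (l+t-1)/2\rfloor}$.*

*For problems without ties we also characterize the graphs that occur with three objectives. Whether two remaining points are joined by nondominated edges can be decided in polynomial time if $k$ or $l$ is fixed, and is PSPACE-complete in general.*

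## 1. INTRODUCTION

A simplex method for several objectives finds the nondominated extreme points by moving from one of them to a neighbor. It reaches all of them because they form a connected set, as Yu and Zeleny showed (Ref. 1, Theorem 5.3). We extend their theorem to the case in which $k$ of these points may not be visited.

Let us first fix the notation. Inequalities between vectors are componentwise, $e_i$ is a unit vector, and $\mathbf 1=(1,\dots,1)$. The decision space
$$X=\{x\in R^n \mid Ax\le b,\ x\ge0\}$$
is nonempty and compact, and $C$ is an $l\times n$ matrix with $l\ge2$. A point $x\in X$ is *nondominated* if no $x'\in X$ has $Cx'\ge Cx$ and $Cx'\ne Cx$. These points form the set $N$, and the extreme ones form $N_{ex}$. Let $X^0(\lambda)$ be the face of $X$ on which $\lambda Cx$ is largest. We use the following known result (see Ref. 1).

**Theorem 1.1.** $N=\bigcup\{X^0(\lambda)\mid\lambda>0\}$.

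Let $G$ be the graph on $N_{ex}$ whose edges are the edges of $X$ contained in $N$. Given a set $S\subset N_{ex}$ of $k$ points, let $N_S$ be the union of the faces of $X$ that lie in $N$ and miss $S$. The graph of $N_S$ is $G-S$, so the two have the same components. The *tie dimension* is
$$t=\max_{x\in N}\ \dim\{x'\in X\mid Cx'=Cx\}.$$
We have $t=0$ when $C$ has rank $n$. We also have $t=0$ for every problem once it is written in objective space, with feasible set $CX$. Finally put
$$c(k,l)=\binom{k+\lfloor l/2\rfloor}{k}+\binom{k+\lfloor (l-1)/2\rfloor}{k}-1. \tag{1}$$
Thus $c(0,l)=1$, $c(1,l)=l$, $c(k,2)=k+1$ and $c(k,3)=2k+1$. Our results are as follows.

(i) If $t=0$, then $N_S$ is homotopy equivalent to a subcomplex of a decomposition of the weights that depends only on the objective values of $S$ (Theorem 3.1).

(ii) If $t=0$, the largest possible number of components of $G-S$ is exactly $c(k,l)$. The largest value of each Betti number of $N_S$ is also found (Theorem 4.1).

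(iii) If $t\ge1$, there are at most $2c(k,l+t-1)$ components. As $k\to\infty$, this is asymptotically exact for $t=1$, and exact up to a factor $2+o(1)$ for $t\ge2$ (Theorem 5.1).

(iv) If $t=0$ and $l=3$, our separation properties for $k\le2$, together with planarity, characterize the graphs $G$ (Theorem 6.1).

(v) If $t=0$, reachability in $G-S$ is decidable in polynomial time for fixed $k$ or fixed $l$. It is PSPACE-complete when both may grow (Theorems 7.1 and 7.2).

The bounds do not involve the number of variables or constraints.

Connectedness underlies the enumeration methods of Ref. 1-3. The strongest extensions we know concern the whole nondominated set. Peleg and Luc proved contractibility (Ref. 4-5). Balla, Joswig and Weis proved collapsibility of the closely related tight spans of regular subdivisions (Ref. 6). These properties give no bound even for $k=1$, since a star with any number of rays is collapsible.

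For the graph of a whole polytope, deletions were studied by Balinski (Ref. 7) and Klee (Ref. 8). Klee's theorem is the closest earlier result, and our count of components for $t=0$ is an adaptation of it (see Remark 4.1). We also use McMullen's upper bound theorem (Ref. 9) and the projective closure of the objective space (see Burton and Ozlen, Ref. 11). The polarity in Section 3 is a form of the geometric duality of Heyde and Löhne (Ref. 12). For standard facts on polytopes see Ref. 10.

REMARK 1.1. Ref. 1 allows any edge of $X$ between two $N_{ex}$-points, nondominated or not. Extra edges can only merge components, so our upper bounds on their number hold for that adjacency too. Our examples with many components work for both notions.

## 2. NONDOMINATED FACES AND A SIMPLEX AT INFINITY

The vectors $(Cx,1)$, $x\in X$, and $(-e_i,0)$, $i=1,\dots,l$, generate a pointed cone of dimension $l+1$. Let the $l$-polytope $P$ be a cross-section of this cone. The rays $(-e_i,0)$ give a facet $\Phi$ of $P$, which is a simplex.

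**Lemma 2.1.**

(i) If $t=0$, the complex of nondominated faces of $X$ is isomorphic to the complex of faces of $P$ that miss $\Phi$.

(ii) Up to projective equivalence, every $l$-polytope $P$ with a simplex facet $\Phi$ arises from a problem with $C=I$ in which every edge of $X$ between two $N_{ex}$-points is nondominated.

*Proof.* (i) The section of the cone at last coordinate 1 is $U=CX-R^l_+$. The faces of $P$ that miss $\Phi$ correspond to the bounded faces of $U$. The face of $U$ maximizing $\lambda\ge0$ is bounded exactly when $\lambda>0$, and it then equals $CX^0(\lambda)$. Since $C$ is injective on $N$, Theorem 1.1 gives the assertion.

(ii) Choose linear coordinates for the cone over $P$ in which the vertices of $\Phi$ are $(-e_i,0)$ and the other vertices have positive last coordinate. The section at last coordinate 1 is a polyhedron $U$ with recession cone $-R^l_+$. Let $X=\{y\in U\mid \mathbf 1y\ge-M\}$, with $M$ so large that the new inequality is strict at every vertex of $U$. Then $X$ is compact and $X-R^l_+=U$. An edge of $X$ between two vertices of $U$ is a bounded edge of $U$, hence nondominated. A translation makes $X$ nonnegative. Q.E.D.

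**Lemma 2.2.** Let $P$ be any polytope and $Z$ a nonempty compact convex subset. Let $K$ be the union of the faces of $P$ that miss $Z$. Then the inclusion $K\subset P\setminus Z$ is a homotopy equivalence.

*Proof.* For small $\varepsilon>0$, the closed $\varepsilon$-neighborhood $Z_\varepsilon$ of $Z$ misses $K$ and meets the relative interior of every face not contained in $K$. Take these faces $F$ in order of decreasing dimension. In each, push $F\setminus Z_\varepsilon$ radially to the boundary of $F$, away from a point of $Z_\varepsilon$ in the relative interior of $F$. By convexity no moving point enters $Z_\varepsilon$. Hence $K$ is a deformation retract of $P\setminus Z_\varepsilon$.

Every compact subset of $P\setminus Z$ lies in some $P\setminus Z_\varepsilon$, so the inclusion is a weak homotopy equivalence. Both spaces can be triangulated, and Whitehead's theorem applies. Q.E.D.

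REMARK 2.1. Take $Z=\Phi$. Since $P\setminus\Phi$ is convex, we recover the known facts that $N$ is contractible and $G$ is connected, here for $t=0$. From now on $k\ge1$.

## 3. DECOMPOSITION OF THE WEIGHTS AND THE SET $N_S$

Let $\Delta=\{\lambda\in R^l\mid\lambda\ge0,\ \sum\lambda_i=1\}$, and define
$$h(\lambda)=\max_{x\in X}\lambda Cx,\qquad h_S(\lambda)=\max_{s\in S}\lambda Cs .$$
The maximal domains of linearity of $h_S$ in $\Delta$, with all their faces, form a polyhedral complex $\mathcal D(S)$. We call its members *cells* and its vertices *nodes*. A cell is *free* if $h>h_S$ at all of its points. The free cells form a subcomplex.

**Theorem 3.1.** Suppose that $t=0$.

(i) $N_S$ is homotopy equivalent to the union of the free cells.

(ii) For every $x\in N_{ex}\setminus S$ there is a node $\lambda$ with $\lambda Cx>h_S(\lambda)$. Every such node is free, and its component corresponds under (i) to the component of $x$.

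*Proof.* Let $Q\subset P$ be the convex hull of $\Phi$ and the $k$ vertices of $P$ corresponding to $S$. It is an $l$-polytope with $k+l$ vertices, and $\Phi$ is one of its facets. A face of $P$ meets $Q$ exactly when it contains one of these vertices. By Lemmas 2.1 and 2.2,
$$N_S\simeq P\setminus Q. \tag{2}$$

Pair $(\lambda,\alpha)$ with $(y,\tau)$ by $\lambda y-\alpha\tau$. The cones over $Q$ and $P$ then have the polar cones
$$\{(\lambda,\alpha)\mid\lambda\ge0,\ \alpha\ge h_S(\lambda)\}\ \supset\ \{(\lambda,\alpha)\mid\lambda\ge0,\ \alpha\ge h(\lambda)\}. \tag{3}$$
Let the polytopes $Q^*\supset P^*$ be their cross-sections by a common hyperplane. The ray $(0,1)$ gives the vertex $\omega$ of $Q^*$ dual to $\Phi$, and $\omega\in P^*$.

The faces of $Q^*$ that avoid $\omega$ are those on which some inequality $\alpha\ge\lambda Cs$ is tight. They correspond to the cells of $\mathcal D(S)$. Such a face misses $P^*$ exactly when its cell is free. By Lemma 2.2, the union of the free cells is homotopy equivalent to $Q^*\setminus P^*$.

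Now consider
$$T=\{((\lambda,\alpha),(y,\tau))\in Q^*\times P\mid \lambda y>\alpha\tau\}.$$
By polarity its two projections have the images $Q^*\setminus P^*$ and $P\setminus Q$. The fibers of each projection are convex. Since $T$ is relatively open, a point of one fiber belongs to all nearby fibers. A partition of unity therefore gives a continuous section, and $T$ deforms onto this section along segments in the fibers. So both projections are homotopy equivalences onto their images. With (2), this proves (i).

If $x\in N_{ex}\setminus S$, its vertex of $P$ is not in $Q$. Hence $(Cx,1)$ has positive pairing with some vertex of $Q^*$. This vertex is not $\omega$, so it gives a node $\lambda$ with $\lambda Cx>h_S(\lambda)$. Any such node is free, and together with $x$ it defines a point of $T$. This proves (ii). Q.E.D.

**Corollary 3.1.** Suppose that $t=0$. Each component of $G-S$ contains the nonempty set $N_{ex}\cap X^0(\lambda)$ for some $\lambda\in\Delta$ with at most $k$ positive entries.

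*Proof.* Take $x$ in the component and a node $\lambda$ as in Theorem 3.1(ii). The maximum of $\lambda y$ over $U$ is attained at a vertex, so $N_{ex}\cap X^0(\lambda)\neq\emptyset$. Each point $x'$ of this set has $\lambda Cx'>h_S(\lambda)$, and therefore lies in the component of $x$.

At least $l$ of the $k+l$ inequalities defining the first cone in (3) are tight on an extreme ray. Thus at least $l-k$ entries of $\lambda$ vanish. Q.E.D.

## 4. EXACT BOUNDS FOR PROBLEMS WITHOUT TIES

We recall the upper bound theorem in the form we need (Ref. 9-10). Take a simple $l$-polytope with $k+l$ facets and a linear function with distinct values at its vertices. Let $m_i$ be the number of vertices with exactly $i$ lower neighbors. Then
$$m_i\le\binom{k-1+\min(i,l-i)}{k-1}, \tag{4}$$
with equality for the polar of the cyclic polytope. The right sides of (4) sum to $c(k,l)+1$. No $l$-polytope with at most $k+l$ facets, simple or not, has more vertices than this.

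Let $\tilde\beta_j$ denote the $j$th reduced Betti number over any fixed field.

**Theorem 4.1.** Suppose that $t=0$. Then for every $j\ge0$,
$$\tilde\beta_j(N_S)\le\sum_{i=1}^{l-1}\binom{i-1}{j}\binom{k-1+\min(i,l-i)}{k-1}. \tag{5}$$
In particular, $G-S$ has at most $c(k,l)$ components. For each $k\ge1$, $l\ge2$ and $j\ge0$, equality holds in (5) for some problem with $C=I$ and some $S$.

*Proof.* The complex $\mathcal D(S)$ subdivides a simplex, so it is acyclic. Its space of reduced $j$-cycles therefore has dimension $\operatorname{rank}\partial_{j+1}$, where $\partial$ is its cellular boundary map. By Theorem 3.1,
$$\tilde\beta_j(N_S)\le\operatorname{rank}\partial_{j+1}. \tag{6}$$

The cells of $\mathcal D(S)$ are dual to the proper faces of $Q$ not contained in $\Phi$. So its boundary matrices are the transposes of those of the pair $(\partial Q,\Phi)$. Pulling the vertices of $Q$ gives a simplicial polytope with $k+l$ vertices, whose boundary complex is a subdivision of $\partial Q$ leaving the simplex $\Phi$ unchanged. Subdivision induces an injective map of the relative chain complexes, so it cannot lower the rank of a boundary map. To bound the right side of (6), we may thus assume that $Q$ is simplicial.

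Then $Q^*$ is simple. Choose a generic linear function on $Q^*$ with its maximum at $\omega$. A face avoids $\omega$ exactly when its highest vertex is not $\omega$. A vertex with $i$ lower neighbors is the highest vertex of $\binom ip$ faces of dimension $p$, and only $\omega$ has $l$ lower neighbors. The number of $p$-cells is therefore $f_p=\sum_{i=0}^{l-1}m_i\binom ip$. By acyclicity,
$$\operatorname{rank}\partial_{j+1}=f_{j+1}-f_{j+2}+\cdots=\sum_{i=1}^{l-1}m_i\binom{i-1}{j}. \tag{7}$$
Now (4), (6) and (7) give (5). For $j=0$ the right side of (5) is $c(k,l)-1$.

It remains to attain equality. The bound is zero for $j\ge l-1$, so let $j\le l-2$. Let $Q$ be a cyclic $l$-polytope with $k+l$ vertices, and let $\Phi$ be any facet. In order of decreasing dimension, make a stellar subdivision at each proper face of $Q$ that has dimension at least $l-1-j$ and is not contained in $\Phi$. The result is the boundary complex of a polytope $P$ (Ref. 13). It keeps the facet $\Phi$ and all the old vertices.

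Apply Lemma 2.1(ii), and let $S$ consist of the $k$ old vertices outside $\Phi$. Then $N_S$ is the complex spanned by the new vertices. A set of new vertices spans a simplex exactly when the corresponding faces of $Q$ form a chain. Hence $N_S$ is the barycentric subdivision of the $j$-skeleton of the complex of faces of $Q^*$ avoiding $\omega$. Its $j$th reduced Betti number is (7), and equality holds in (4). Q.E.D.

REMARK 4.1. Klee (Ref. 8) showed that deleting $v>d$ vertices from the graph of a $d$-polytope leaves at most as many components as a $d$-polytope with $v$ vertices can have facets. Applied to $P$, this gives the bound $c(k,l)+1$ on components. For $j=0$ our example is his construction of a pyramid over each facet, with $\Phi$ left out. In it, a path without repeated points visits at most $2k+1$ of the $k+c(k,l)$ points of $N_{ex}$.

## 5. PROBLEMS WITH TIES

Ties occur already in the numerical example of Ref. 1. With ties, an $N_{ex}$-point need not be the unique maximizer for any weight. We shall show that two perturbed systems of $l+t-1$ objectives suffice to single out all these points.

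**Lemma 5.1.** Let $C'$ be a $q\times n$ matrix and $\Delta'$ the weight simplex in $R^q$. Suppose that for every $\lambda\in\Delta'$ the face of $X$ maximizing $\lambda C'x$ lies in $N$. Then the points of $N_{ex}\setminus S$ that are unique maximizers of such a function lie in at most $c(k,q)$ components of $G-S$.

*Proof.* Decompose $\Delta'$ by $h'_S(\lambda)=\max_{s\in S}\lambda C's$, as in Section 3. The corresponding cone in (3) is pointed, has dimension $q+1$, and has at most $k+q$ facets. By the upper bound theorem there are at most $c(k,q)$ nodes.

Let $x\notin S$ be the unique maximizer for $\lambda$. Then $\lambda C'x-h'_S(\lambda)>0$. This expression is linear in the weight on a cell containing $\lambda$. So it is positive at some node $\lambda'$ of that cell, and on the whole segment $[\lambda,\lambda']$.

For each weight on this segment, the optimal face lies in $N$ and misses $S$. Its vertices therefore belong to one component of $G-S$. Nearby weights have optimal faces contained in this one, so the component is constant along the segment. Thus $\lambda'$ determines the component of $x$. Q.E.D.

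**Theorem 5.1.** Let $t\ge1$ and $q=l+t-1$.

(i) $G-S$ has at most $2c(k,q)$ components.

(ii) For $k>q$ there is a problem with $l$ objectives and tie dimension $t$ in which deleting $k$ points leaves $c(k-q,q)+1$ components. For $t=1$ there is one in which it leaves $2c(k-q,q)$ components.

*Proof.* (i) For each nondominated face $F$ choose $\lambda_F>0$ with $F\subset X^0(\lambda_F)$. Choose linearly independent weights $w^1,\dots,w^l>0$ whose cone contains every $\lambda_F$ in its interior. Let $B$ be the matrix with rows $B^i=w^iC$. Then $\lambda_FC=\rho_FB$ with $\rho_F>0$.

Every convex combination of the $B^i$ has its optimal face in $N$. A small change of a linear function replaces its optimal face by a subface. So the same holds for all functions in an open set $O$ containing these combinations.

The direction space of a nondominated face meets $\ker C=\ker B$ in dimension at most $t$. Hence, for a generic matrix $E$ with rows $E^1,\dots,E^t$, the map $(B,E)$ is injective on all these direction spaces.

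Put $d^j=E^j$ for $j<t$, and $d^t=-(E^1+\dots+E^{t-1})$; if $t=1$, this means $d^1=0$. Fix $\delta>0$ so small that the $q$ functions
$$B^1+\delta d^1,\ \dots,\ B^1+\delta d^t,\quad B^2,\ \dots,\ B^l \tag{8}$$
have their convex hull in $O$. Add $\eta E^t$ to each of them to get the rows of $C^+$, and add $-\eta E^t$ to get the rows of $C^-$. For small $\eta>0$, both matrices satisfy the hypothesis of Lemma 5.1.

Let $x\in N_{ex}$ and $\rho=\rho_{\{x\}}$. The point $x$ is a vertex of the nondominated face maximizing $\rho B$. By the choice of $E$, it is the unique maximizer on that face of some $\nu B+\mu E$. After a small perturbation, $\mu_t\ne0$. For all small $\theta>0$, $x$ is then the unique maximizer on $X$ of
$$(\rho+\theta\nu)B+\theta\sum_{j<t}\mu_jE^j+\theta\mu_tE^t. \tag{9}$$

For small $\theta$, the first two terms of (9) form a positive combination of the functions (8), with coefficient sum $m(\theta)=\sum_i(\rho_i+\theta\nu_i)$. For small $\eta$, the equation $\theta|\mu_t|=\eta\,m(\theta)$ has a solution $\theta>0$, which tends to 0 with $\eta$. For this $\theta$, (9) is a positive combination of the rows of $C^+$ or of the rows of $C^-$. Since $N_{ex}$ is finite, one $\eta$ serves for all $x$. Lemma 5.1, applied twice, gives (i).

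(ii) A cyclic $q$-polytope with $k$ vertices has $c(k-q,q)+1$ facets. As in Ref. 8, erect a low pyramid over each facet. Take for $X$ a copy of the resulting polytope in the nonnegative part of the hyperplane $x_1+\dots+x_l=1$ of $R^{l+t}$, with objectives $x_1,\dots,x_l$. Then $N=X$ and the tie dimension is $t$. Deleting the $k$ original vertices isolates every apex.

Now let $t=1$, so that $q=l$. Start from a cyclic $l$-polytope with $k$ vertices, and send a point just beyond one facet to infinity by a projective map. That facet now faces down, and all others face up. Compress the vertical direction and turn it into the direction $\mathbf 1$. We obtain a polytope $Y$ whose $c(k-l,l)$ upper facets have positive normals and make up its nondominated set.

Choose $p_F$ in the relative interior of each upper facet $F$, and $o$ in the interior of $Y$. Up to translation, let $X\subset R^{l+1}$ be the convex hull of $Y\times\{0\}$, the points $(p_F,\pm1)$ and the points $(o,\pm M)$. The objectives are the first $l$ coordinates.

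Then $N$ is the union of the bipyramids over the upper facets, and the tie dimension is 1. The two apexes of one bipyramid are not adjacent. For large $M$, the midpoint of two apexes of different bipyramids is interior to $X$. Deleting the $k$ vertices of $Y\times\{0\}$ therefore isolates all $2c(k-l,l)$ apexes. Q.E.D.

For fixed $q$, $c(k,q)$ is a polynomial in $k$ of degree $\lfloor q/2\rfloor$. This gives the asymptotic statements in the Introduction.

REMARK 5.1. In the proof of (i), replace the row $B^1$ instead by the $t+1$ rows $B^1+\delta E^1,\dots,B^1+\delta E^t$ and $B^1-\delta\sum_jE^j$. For small $\delta$, the convex hull of the resulting $l+t$ objectives lies in $O$, and each $\rho_FB$ is a positive combination of them. So they have the same nondominated set $N$. They have no ties, because tied points lie in a common face $X^0(\lambda_F)$, on which $(B,E)$ is injective. Hence Remark 2.1, Theorem 3.1 and the bound (5) apply to every problem, through these $l+t$ objectives.

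## 6. THE GRAPHS OF PROBLEMS WITH THREE OBJECTIVES

For $l=3$, Corollary 3.1 has a converse. It rests on Steinitz's theorem: a simple 3-connected plane graph is the graph of a 3-polytope, with the faces of the drawing as facets (Ref. 10). Call a vertex of a plane graph *outer* if it lies on the unbounded face.

**Theorem 6.1.** A finite nonempty simple graph is the graph $G$ of a problem with $l=3$ and $t=0$ if and only if it is connected and has a plane drawing with outer vertices $a_1,a_2,a_3$, not necessarily distinct, such that

(i) after deleting any one vertex, every component contains some $a_i$;

(ii) after deleting any two vertices, every component contains an outer vertex of the original drawing.

*Proof.* The graph $G$ is connected by Remark 2.1. Projection along $\mathbf 1$ maps the boundary of $U=CX-R^3_+$ homeomorphically onto a plane, and so draws $G$. Suppose that $x\in N_{ex}\cap X^0(\lambda)$, with $\lambda\in\Delta$ and $\lambda_i=0$. The points $Cx-\theta e_i$, $\theta>0$, lie on the boundary of $U$ and are dominated. They give a ray that misses the drawing, so $x$ is outer. Choose $a_i\in N_{ex}\cap X^0(e_i)$. Corollary 3.1, with $k=1$ and $k=2$, gives (i) and (ii).

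Conversely, take such a drawing. Cut the boundary walk of its unbounded face into three subwalks, possibly of length zero, at occurrences of $a_1,a_2,a_3$. Surround the drawing by a triangle $b_1b_2b_3$, and join each $b_i$ once to every vertex of one subwalk. This can be done without crossings. Every outer vertex is now adjacent to some $b_i$, and every $a_j$ is adjacent to at least two.

Delete any two vertices of the enlarged graph. If both are old, it stays connected by (ii). If one is old, it stays connected by (i). If neither is old, it stays connected because the given graph is connected. So the enlarged graph is 3-connected. Steinitz's theorem gives a 3-polytope with the facet $\Phi=b_1b_2b_3$, and Lemma 2.1 completes the proof. Q.E.D.

## 7. A METHOD TO FIND THE COMPONENTS AND AN EXAMPLE

In this section $t=0$ and the data are rational. Theorem 3.1 lets us identify the components of $G-S$ without generating $N_{ex}$. By linear programming duality,
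$$h(\lambda)=\min\{\pi b\mid\pi A\ge\lambda C,\ \pi\ge0\}. \tag{10}$$

*Step 1.* List the nodes and edges of $\mathcal D(S)$, by trying all choices of $l$ or $l-1$ of the $k+l$ inequalities of the first cone in (3).

*Step 2.* For each node or edge, choose $s\in S$ with $h_S(\lambda)=\lambda Cs$ on it. Minimize $\pi b-\lambda Cs$ over $\lambda$ in that cell and $\pi$ as in (10). The cell is free exactly when the minimum is positive.

*Step 3.* Find the components of the graph of free nodes and free edges. Assign a given $x\in N_{ex}\setminus S$ to any node with $\lambda Cx>h_S(\lambda)$.

Step 1 examines $\binom{k+l+1}{l}$ choices, and Step 2 solves at most that many linear programs. We have proved

**Theorem 7.1.** Suppose that $t=0$ and that $k$ or $l$ is fixed. In polynomial time one can count the components of $G-S$ and decide whether two given points lie in the same component.

**An Example.** Let $C=I$ and $X=\{x\in R^3\mid x\ge0,\ 2x_i+x_j\le6 \text{ for } i\ne j\}$. Delete $s=(2,2,2)$, the unique maximizer of $x_1+x_2+x_3$. Then $h_S=2$ on $\Delta$, and the cells are the faces of $\Delta$. The three nodes are free, since $h(e_i)=3$. No edge is free, since $x_i+x_j\le4$ gives $h=2$ at its midpoint. So there are $c(1,3)=3$ components, one through each point $3e_i$.

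The restriction on $k$ or $l$ cannot be dropped unless P = PSPACE. To show this we use the *token jumping* problem. Given a graph $H$ and two independent sets of size $\kappa$, it asks whether one can be turned into the other by exchanging one vertex at a time, always keeping an independent set. This problem is PSPACE-complete (Ref. 14-15).

**Theorem 7.2.** Given $A$, $b$, $C$, $S$ and two points of $N_{ex}\setminus S$, it is PSPACE-complete to decide whether they lie in the same component of $G-S$. This holds even when $C=I$, $b=\mathbf 1$ and $k=l+1$.

*Proof.* Extreme points have polynomial size. Adjacency, and nondominance of an edge, can be tested in polynomial time. A path can thus be guessed step by step, and the problem is in PSPACE by Savitch's theorem.

For hardness let $H$ have the vertices $1,\dots,n$, and put $r=n-\kappa$. We may assume $\kappa\ge3$. After adding four vertices adjacent to all others, we may also assume that $r\ge3$ and that $H$ has two disjoint edges. Let $C=I$, and define $X$ by $x\ge0$ and
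$$\mathbf 1x-(\kappa+1)x_j\le1\quad\text{for all } j, \tag{11}$$
$$\mathbf 1x-x_u-x_v-(\kappa-2)x_j\le1\quad\text{for all } j \text{ and all edges } uv \text{ of } H. \tag{12}$$
Summing (11) shows that $X$ is bounded. The rows (11) have coefficient sum $r-1$, and the rows (12) have coefficient sum $r$. For $0\le\lambda\le\mathbf 1$, (10) gives two facts.

(a) If $\sum\lambda_i\le r-1$, then $h(\lambda)\le1$. Indeed, $\lambda\le a$ for some $a\le\mathbf 1$ with sum $r-1$, and every such $a$ is a convex combination of the rows (11).

(b) If $\sum\lambda_i=r$, then $h(\lambda)\le1$ exactly when $\mathbf 1-\lambda$ is a convex combination of the vectors $e_u+e_v+(\kappa-2)e_j$ from (12). Indeed, suppose $\pi\ge0$, $\pi A\ge\lambda$ and $\sum\pi_i\le1$. Comparing coordinate sums forces $\pi A=\lambda$ and $\sum\pi_i=1$, with only rows (12) used. The converse is immediate.

Let $S=\{e_1,\dots,e_n,\mathbf 1/r\}\subset X$. We check that $S\subset N_{ex}$. At $e_i$, one row (11) and $n-1$ sign constraints are tight and independent. By (a), $e_i$ is optimal for the positive weight $e_i+(\mathbf 1-e_i)/n$. At $\mathbf 1/r$ all rows (12) are tight, and they span $R^n$. Let $z$ equal $1/2$ at the ends of two disjoint edges and $(\kappa-2)/(n-4)$ elsewhere. By (b), $\mathbf 1/r$ is optimal for the positive weight $\mathbf 1-z$.

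Scale the weights so that $h_S=1$. The cells become the faces of $\{0\le\lambda\le\mathbf 1,\ \sum\lambda_i\le r\}$ that avoid 0. The nodes are the nonzero 0-1 vectors with at most $r$ ones. By (a), a free node has the form $\mathbf 1-\mathbf 1_J$, where $\mathbf 1_J$ is the indicator vector of a set $J$ of size $\kappa$.

If $J$ contains an edge $uv$, then $\mathbf 1_J$ is the average of the vectors in (b) over $j\in J\setminus\{u,v\}$. If $J$ is independent, none of the vectors in (b) has support in $J$. So the free nodes correspond exactly to the independent sets of size $\kappa$.

Two free nodes span an edge exactly when their sets $J,J'$ differ by one exchange, say of $u$ for $v$. On that edge, the coordinates $u$ and $v$ of $\mathbf 1-\lambda$ sum to 1. A vector in (b) with support in $J\cup J'$ can only use the edge $uv$, so these two coordinates of it sum to at least 2. Hence the edge is free.

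The graph of free nodes and edges is thus the token jumping graph of $H$. For each of the two given independent sets $J$, lexicographic linear programming finds a point of $N_{ex}\cap X^0(\mathbf 1-\mathbf 1_J)$ in polynomial time. By Theorem 3.1, these two points are connected in $G-S$ exactly when the instance has a solution. Q.E.D.

## 8. CONCLUSIONS

The theorem of Yu and Zeleny is the case $k=0$ of a general bound. Without ties, deleting $k$ nondominated extreme points leaves at most $c(k,l)$ components, and this bound and its analogues for all Betti numbers are exact. With ties we have found the order of growth in $k$, and for $t=1$ the leading constant. The exact maximum with ties remains open, and for $t\ge2$ our bounds on the leading constant differ by a factor of two.
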